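# Localizing every fault without knowing any path

Claude

*Autonomous unpublished manuscript*

## Abstract

Passive flow records do not say which ECMP path a flow took. In a symmetric fat-tree this makes whole classes of links indistinguishable, so fault localization has relied on path tracing or pinned probes. We prove that any constant amount of random irregularity removes the ambiguity completely. Take a large fat-tree of any fixed depth, give its links arbitrary loss rates or delays in a bounded range, and delete each link with a fixed probability $p\in(0,1/2)$, however small. With high probability, the mean and variance of the path cost between each pair of racks then determine the cost of every path and the two-way cost of every link. The faults need not be sparse or generic, and polynomially many two-packet flows suffice. Means alone do not suffice when $p<1/4$. We also give a polynomial-time algorithm that localizes adversarial faults on a constant fraction of the links at every switch, again without path information.

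## 1 Introduction

A link that silently drops packets must be found from its effect on end-to-end traffic. The most plentiful evidence is passive: hosts already count the retransmissions of their flows. But datacenters hash flows over many equal-cost paths (ECMP), and a passive record identifies only the set of paths that a flow might have used.

Harsh, Meng, Agrawal and Godfrey [1] built Flock, an inference system that can use such records. They point out that in a symmetric Clos network, passive data can only narrow a fault down to a class of equivalent links. They also report that passive-only accuracy *improves* when links are omitted from the topology. Their theorem does not address this effect, because it assumes known paths.

How much of the missing path information does irregularity restore? Breaking the symmetry between links makes a single fault recognizable. With many faults of unknown sizes, different combinations could still produce the same observations. For per-pair averages this does happen, as we show below.

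We prove that once second moments are included, irregularity restores all of the information. The second moment is observable because ECMP sends two packets of one flow along the same unknown path.

The contributions are as follows.

- **Every fault pattern.** In a randomly irregular fat-tree, two moments of passive telemetry determine every path cost, with polynomial stability (Theorem 1). These are the quantities that an operator would learn by tracing every flow.
- **Polynomial-time localization.** Linear algebra and small linear programs localize adversarial faults on a constant fraction of all links (Theorem 2). In a three-tier fat-tree of radix $2r$, this is $\Omega(r^3)$ faults with unknown paths. The guarantee in [1] covers $O(r)$ faults with known paths.
- **Limits.** Theorem 1 needs the irregularity, the second moment, and the independence of the costs from the deleted links (Theorem 3).

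The results are asymptotic in the radix, and the constants in our proofs are too large to certify present-day switch sizes. The estimator in Theorem 1 uses polynomially many flows, but we do not know how to run its last step in polynomial time.

## 2 Background and Motivation

### 2.1 Problem setup and goals

**Topology.** The fat-tree $F_h$ has $h$ layers of links and radix $2r$. We define it recursively.

- $F_1$ is a complete bipartite graph between $2r$ *terminals* and $r$ *cores*.
- To build $F_g$, take $r$ copies of $F_{g-1}$, called *planes*, and write $(P,a)$ for terminal $P$ of plane $a$. For each index $P$, add a *pod* of $r$ new terminals and join each of them to $(P,1),\dots,(P,r)$.

The terminals of $F_h$ are the top-of-rack switches (ToRs). The graph $F_2$ is the usual three-tier fat-tree [2].

Each link is deleted independently with probability $p$, and the operator knows which links survive. We call the complete bipartite graphs in the construction *blocks*. A block is described by the 0/1 matrix $A$ of its surviving links, with rows for the lower switches and columns for the upper ones. *Top blocks* contain the cores and are $2r\times r$. *Lower blocks* are $r\times r$.

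**Routing.** Two terminals of $F_1$, or of the same pod, communicate over two-link paths. Between different pods $P$ and $Q$, a path climbs to some $(P,a)$, follows a path of plane $a$ to $(Q,a)$, and descends. A *route* is such a path all of whose links survive. As in [1], each flow independently picks a uniformly random route between its endpoints and keeps it.

**Costs.** Each direction $e$ of each link has an unknown cost $w(e)\in[0,1]$. The cost $w(\pi)$ of a path is the sum over its links. A cost can be a delay, or $-\ln(1-\ell_e)$ for a drop rate $\ell_e$.

**Goal.** We want the cost of every route, and the *two-way cost* $w(e)+w(\bar e)$ of every surviving link, where $\bar e$ is the reverse of $e$. Costs are nonnegative, so two-way costs show which links are faulty. One-way costs cannot in general be recovered even with tracing: adding a constant to all links entering an interior switch and subtracting it from all links leaving it changes no route cost.

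### 2.2 Existing guarantees

The closest guarantees assume known paths. Flock's theorem [1] allows $\alpha/2$ failures when no link shares more than a $1/\alpha$ fraction of its packets with another link. In a fat-tree this forces $\alpha=O(r)$. The analysis of 007 [3] uses traceroutes and allows roughly as many bad links as there are top-tier switches. NetBouncer [4] identifies much more general loss patterns, using probes pinned to chosen paths. Our aim is a conclusion of that generality without observing or controlling any path.

## 3 Design

Constants may depend on $p$, $h$ and the constant $V$ below. We write $O^*(x)$ for a number, vector or matrix whose entries are at most $r^Cx$ in absolute value, for a constant $C$. The symbol $\circ$ denotes the entrywise product, and $X^{\circ2}=X\circ X$.

### 3.1 Flow monitoring

For distinct terminals $s,t$ and $m\in\{0,1,2\}$, define
$$S_m(s,t)=\sum_{\text{routes }\pi\text{ from }s\text{ to }t}w(\pi)^m .$$
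The route count $S_0$ is known. Hence knowing $S_1$ and $S_2$ is the same as knowing the mean and variance of the route cost.

We assume that a flow on route $\pi$ yields two readings $\xi_1,\xi_2$. Given $\pi$, they are independent, with mean $w(\pi)$ and second moment at most a constant $V\ge1$. Then $S_0\xi_1$ and $S_0\xi_1\xi_2$ are unbiased estimates of $S_1$ and $S_2$. We have $S_0\le r^h$, and there are at most $4r^{2h}$ ordered ToR pairs. By Chebyshev's inequality, averaging over
$$8V^2r^{4h+1}/\eta^2 \tag{1}$$
flows per pair gives all these sums within $\eta$, with probability at least $1-1/r$.

**Readings from retransmissions.** For delay, the readings are two delay samples. For loss, suppose that drops are independent and a packet is retransmitted $R$ times before delivery. Put $\xi=\sum_{k=1}^R1/k$. If the route has drop rate $\ell$, then
$$\mathbb E\,\xi=\sum_{k\ge1}\frac{\Pr[R\ge k]}k=\sum_{k\ge1}\frac{\ell^k}k=w(\pi),$$
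and $\mathbb E\,\xi^2\le\mathbb E R^2\le2e^{4h}$. So a flow that delivers two packets is enough.

It also suffices to report the flow's total retransmission count. Given the total, its split among the packets is uniform whatever the route, so the collector can sample the split itself.

### 3.2 Inference model

Consider a copy of $F_g$ with $g\ge2$, and let $A_P$ be the block of pod $P$. Let $\alpha_P(a)$ be the least cost of a surviving link from the pod up to $(P,a)$. Let $\beta_P(a)$ be the least cost of a surviving link from $(P,a)$ down to the pod. An empty minimum is taken to be zero.

Subtract these minima from the corresponding links. Record the remaining upward and downward costs in matrices $U_P$ and $D_P$, indexed like $A_P$ and zero at deleted links. Inside plane $a$, add $\alpha_P(a)$ to the links going up from $(P,a)$, and add $\beta_P(a)$ to the links coming down to it. This preserves the cost of every route between different pods.

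For pods $P\ne Q$, let $S_m^{PQ}$ be the $r\times r$ matrix of sums from pod $P$ to pod $Q$. Let $\Lambda_m$ be the diagonal matrix whose $a$-th entry is the sum $S_m(P,Q)$ inside plane $a$, under the modified costs. Expanding the cost of a route and its square gives
$$S_1^{PQ}=U_P\Lambda_0A_Q^T+A_P\Lambda_1A_Q^T+A_P\Lambda_0D_Q^T, \tag{2}$$
$$\begin{aligned}S_2^{PQ}={}&U_P^{\circ2}\Lambda_0A_Q^T+A_P\Lambda_2A_Q^T+A_P\Lambda_0(D_Q^{\circ2})^T\\&+2U_P\Lambda_1A_Q^T+2A_P\Lambda_1D_Q^T+2U_P\Lambda_0D_Q^T .\end{aligned}\tag{3}$$

Repeating the modification inside each plane eventually produces *effective costs* on the top blocks. By induction, the effective upward cost of a top link is its own cost plus the least cost of a surviving upward path from a ToR to its lower end. The downward cost is analogous. Effective costs therefore lie in $[0,h]$ and do not depend on which top links were deleted.

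For a top block $A$, let $U$ and $D$ hold the effective costs, with zeros at deleted links. The sums within the block are the *off-diagonal* entries of
$$UA^T+AD^T\qquad\text{and}\qquad U^{\circ2}A^T+2UD^T+A(D^{\circ2})^T. \tag{4}$$
The diagonal is unobserved, since no route joins a terminal to itself.

### 3.3 Inference algorithm

The algorithm removes the lower layers one at a time and then solves each top block.

**Peel.** On a copy of $F_g$ with $g\ge2$, perform the following steps. Write $N^a_{PQ}$ for the number of routes from $P$ to $Q$ in plane $a$.

1. For planes $a\ne b$, put $x_P=(A_P^{-1}U_P)_{ab}$ and $y_Q=(A_Q^{-1}D_Q)_{ba}$. Equation (2) gives
$$(A_P^{-1}S_1^{PQ}A_Q^{-T})_{ab}=N^b_{PQ}\,x_P+N^a_{PQ}\,y_Q. \tag{5}$$
For distinct pods $P,P',Q,Q'$, the four equations indexed by $\{P,P'\}\times\{Q,Q'\}$ have determinant, up to sign,
$$N^b_{PQ}N^b_{P'Q'}N^a_{PQ'}N^a_{P'Q}-N^a_{PQ}N^a_{P'Q'}N^b_{PQ'}N^b_{P'Q}. \tag{6}$$
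Choose four pods for which this is nonzero, and solve. Each remaining $x$ or $y$ then follows from one instance of (5).

2. The off-diagonal part of $A_P^{-1}U_P$ is now known. Multiplying it by $A_P$ gives $U_P$ up to an additive constant on the surviving entries of each column. Subtract each column's minimum over those entries to obtain $U_P$. Obtain $D_P$ in the same way.

3. Recover the routes inside each pod $P$. Dropping the subscript $P$, the route from $i$ to $i'$ through $a$ costs $U_{ia}+D_{i'a}+\sigma_a$, where $\sigma_a=\alpha(a)+\beta(a)$. Thus
$$S_1(i,i')-(UA^T+AD^T)_{ii'}=\sum_aA_{i'a}\,(A_{ia}\sigma_a)\qquad(i'\ne i).$$
For each $i$, pick $a_0$ with $A_{ia_0}=0$. This is a square system in the unknowns $A_{ia}\sigma_a$, $a\ne a_0$. Its matrix is $A$ without row $i$ and column $a_0$. Solving these systems gives $\sigma$.

4. Solve (2) for $\Lambda_1$. If second moments are in use, solve (3) for $\Lambda_2$. Recurse on each plane.

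Each top block is then solved by one of two procedures.

**Fit.** Return costs $U',D'$, with entries in $[0,h]$ and zeros at deleted links, that minimize the largest off-diagonal discrepancy between the expressions (4) and their estimates.

**Decode.** This procedure uses only $S_1$. Let $\Pi$ be the orthogonal projection onto the complement of the column space of $A$, and let $A^+=(A^TA)^{-1}A^T$. Complete the estimated sums to a matrix $\hat S$ by choosing the diagonal to minimize $\|\Pi\hat S\Pi\|_F$. For each column $y$ of $\hat S(A^+)^T$, find $k$ minimizing $\|y-Ak\|_1$, and return $y-Ak$ as the corresponding column of $U$. Obtain $D$ from $\hat S^T$ in the same way.

Adding up the recovered pieces gives all route costs. Two-way link costs then follow from Lemma 3.

## 4 Analysis

### 4.1 Runtime analysis

After polynomial-time preprocessing of the topology, Peel uses a constant number of $r\times r$ matrix products per pair of pods. Over all levels this is $O(r)$ arithmetic operations per pair of ToRs. Decode solves one least-squares problem per top block, and two linear programs with $O(r)$ variables per core. So Peel with Decode runs in polynomial time.

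Fit is a nonconvex problem in at most $4r^2$ variables. A grid search with spacing $\eta$ is accurate enough for our proof, but takes exponential time.

### 4.2 Accuracy analysis

Fix $h\ge1$ and $p\in(0,1/2)$, and let $r$ be sufficiently large. Proofs are in the appendix.

**Theorem 1.** *There is a constant $C$ such that, for every cost assignment $w$ on $F_h$, the following holds with probability at least $1-1/r$ over the deleted links. For every $\eta\in[0,1]$, given $S_1$ and $S_2$ within $\eta$, Peel with Fit returns every route cost and every two-way link cost within $r^C\sqrt\eta$.*

At $\eta=0$, this says that any assignment with the same means and variances as $w$ gives every route the same cost as $w$. By (1), $r^{O(1)}\varepsilon^{-4}$ two-packet flows per ToR pair give accuracy $\varepsilon$ with high probability. Every link may be faulty, and the costs may be tied or correlated in any way.

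The reason is a count at the top tier. Suppose a core has lost $z$ of its $2r$ links. After the linear constraints are used, a competing explanation for this core's links has $2r-2z$ free parameters. Its surviving links impose $2r-z$ quadratic equations, so there is a surplus of one equation per deleted link. The quadratic part of each equation does not depend on $w$, and hence no choice of costs makes the equations degenerate. The proof shows that any surplus linear in $r$ excludes all competitors.

For the next theorem, call a link *$\nu$-healthy* if both of its directions cost at most $\nu$.

**Theorem 2.** *There are constants $\gamma,C>0$ such that, with probability at least $1-1/r$ over the deleted links, the following holds simultaneously for all $w$ and all $\nu,\eta\in[0,1]$. Suppose that*

- *each core has at most $\gamma r$ surviving links that are not $\nu$-healthy, and*
- *each switch other than a core or a ToR has a $\nu$-healthy surviving link to the layer below.*

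*Then, given $S_1$ within $\eta$, Peel with Decode returns every route cost and every two-way link cost within $C\nu\sqrt r+r^C\eta$.*

Here an adversary may place the faults after seeing the topology. The hypotheses cover any pattern with at most $\gamma r$ faulty links per switch, and they allow almost all links below the top layer to be faulty. Thresholding the output finds exactly the faulty links whenever their costs exceed a suitable constant multiple of the error bound.

**Theorem 3.**

*(a) With no deleted links, passive data cannot localize even one faulty core link.*

*(b) If $p<1/4$, then with probability $1-o(1)$ there are assignments $w^+$ and $w^-$ with the following properties. Both have the same $S_1$ as the constant assignment $w^0\equiv1/2$. They have the same $S_2$ as each other. Some link has two-way cost $2$ under $w^+$ and $0$ under $w^-$.*

Comparing $w^0$ with $w^+$ shows that Theorem 1 needs the second moment. Comparing $w^+$ with $w^-$ shows that it cannot hold for all costs chosen after the deletions.

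## 5 Related work

The passive setting, its symmetry obstruction and the benefit of irregularity come from Flock [1]. Pan et al. [5] use loss rates and delay variances to identify congested links under multipath routing. Among recent systems, SpraySense [6] intersects per-path failure reports under packet spraying, and D-Pingmesh [7] probes networks whose paths change. We know of no earlier theorem that recovers arbitrary costs in a Clos network from flows with unknown paths.

Packet pairs [8] and higher moments [9] are established tools of network tomography. There they expose the randomness of links on known paths. Here they expose the random choice of path. Multisets of path lengths have been used to reconstruct phylogenetic networks [10].

Our proofs use several existing ideas. Peel is a linearized relative of Jennrich's simultaneous diagonalization [11]. Decode ends with the $\ell_1$ decoder of Candès and Tao [12], analyzed through a Kashin-type norm comparison [13]. Lemma 5 combines the chain method of Littlewood–Offord theory with the decoupling of Costello, Tao and Vu [14]. Lemma 6 is a Vapnik–Chervonenkis ghost-sample argument [15] with sign-pattern counting.

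## 6 Conclusion

In a large fat-tree with any constant amount of random irregularity, two moments of passive telemetry determine all route costs and all two-way link costs. A constant fraction of adversarial faults can be localized in polynomial time. We leave open whether unrestricted costs can be recovered in polynomial time, and how quickly $p$ may tend to zero with $r$.

## References

[1] V. Harsh, T. Meng, K. Agrawal, P. B. Godfrey. Flock: Accurate network fault localization at scale. arXiv:2305.03348, 2023.

[2] M. Al-Fares, A. Loukissas, A. Vahdat. A scalable, commodity data center network architecture. SIGCOMM, 2008.

[3] B. Arzani et al. 007: Democratically finding the cause of packet drops. NSDI, 2018.

[4] C. Tan et al. NetBouncer: Active device and link failure localization in data center networks. NSDI, 2019.

[5] S. Pan et al. Identify congested links with network tomography under multipath routing. J. Network and Systems Management, 2019.

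[6] J. Krebs, D. Amir, S. Landau Feibish, M. Silberstein. SpraySense: Sensing gray failures through packet spraying discrepancies. arXiv:2605.03702, 2026.

[7] Y. Wei et al. D-Pingmesh: Dynamic probing and fault localization for reconfigurable datacenter networks. arXiv:2610.29787, 2026.

[8] M. Coates, R. Nowak. Network loss inference using unicast end-to-end measurement. ITC Seminar on IP Traffic, 2000.

[9] A. Chen, J. Cao, T. Bu. Network tomography: Identifiability and Fourier domain estimation. arXiv:0712.3618, 2007.

[10] M. Bordewich, C. Semple. Determining phylogenetic networks from inter-taxa distances. J. Math. Biology, 2016.

[11] R. Harshman. Foundations of the PARAFAC procedure. UCLA Working Papers in Phonetics, 1970.

[12] E. Candès, T. Tao. Decoding by linear programming. IEEE Trans. Information Theory, 2005.

[13] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR, 1977.

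[14] K. Costello, T. Tao, V. Vu. Random symmetric matrices are almost surely nonsingular. Duke Math. J., 2006.

[15] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl., 1971.

[16] T. Tao, V. Vu. Random matrices: The circular law. Commun. Contemp. Math., 2008. arXiv:0708.2895.

[17] K. Tikhomirov. The smallest singular value of random rectangular matrices with no moment assumptions on entries. Israel J. Math., 2016. arXiv:1409.7975.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

## A Proofs

We use four published results. In the first three, $X$ has independent Bernoulli$(1-p)$ entries.

- **(F1)** [16, Theorem 2.1]. For every $c$ there is $C$ such that an $n\times n$ matrix $X$ is invertible with $\|X^{-1}\|\le n^C$, except with probability $O(n^{-c})$.
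- **(F2)** [17, Theorem 1]. There is $c>0$ such that, for large $n\ge3r/2$, an $n\times r$ matrix $X$ has least singular value at least $c\sqrt n$, except with probability $e^{-cn}$.
- **(F3)** [18, Theorem 4.4.5]. A $2r\times r$ matrix $X$ satisfies $\|X-\mathbb EX\|=O(\sqrt r)$, except with probability $e^{-\Omega(r)}$.
- **(F4)** [19, Theorem 6.2.1]. If $m\ge d\ge2$, then $m$ real polynomials of degree at most $2$ on $\mathbb R^d$ realize at most $(100m/d)^d$ sign patterns in $\{-,0,+\}^m$.

### A.1 Good topologies

For a top block $A$, let $A_1$ and $A_2$ consist of its first and last $r$ rows. Let $Z_j$ be the set of rows with a zero in column $j$, and let $A_{Z_j}$ consist of those rows.

**Lemma 1.** *With probability at least $1-1/(2r)$ the topology is* good, *meaning that the following hold.*

- **(G1)** *Every row and column of every block has more than $r/2$ ones, and every row has a zero. In top blocks, $pr\le|Z_j|<r$ for all $j$.*
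- **(G2)** *The following have inverses that are $O^*(1)$: each lower block and each of its $(r-1)\times(r-1)$ submatrices; the halves $A_1,A_2$ of each top block; and each matrix obtained from one half by replacing a row with a row of the other half. Each $A_{Z_j}$ has a right inverse that is $O^*(1)$.*
- **(G3)** *For any two planes of a copy of $F_g$, some determinant (6) is nonzero.*
- **(G4)** *For each top block and each $\lambda\in\mathbb R^{2r}$, some entry of $A^T\operatorname{diag}(\lambda)A$ has absolute value at least $\|\lambda\|_\infty/(4r^2)$.*
- **(G5)** *For a constant $\kappa\ge1$, every $v$ in the column space of a top block satisfies $\|v\|_2\le\kappa\|v\|_1/\sqrt r$.*

*Proof.* There are polynomially many blocks and listed submatrices, so we may take union bounds over them. Chernoff bounds give (G1), since $p<1/2$. Fact (F1) gives (G2). For $A_{Z_j}$, condition on column $j$ and apply (F1) to a square submatrix avoiding that column.

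*(G3).* Choose corresponding lowest blocks in planes $a$ and $b$. For rows $P\ne Q$ of such a block, the route count $N_{PQ}$ is their inner product. Form $\lfloor r/4\rfloor$ disjoint quadruples $(P,P',Q,Q')$ of row indices.

For one quadruple, reveal its four rows in plane $b$ and rows $P',Q,Q'$ in plane $a$. With constant probability, all seven have a one in column 1, and rows $Q,Q'$ of plane $a$ have entries $1,0$ in column 2. Then (6) is a linear function of the remaining row. The coefficient of its second entry is $-N^a_{P'Q'}N^b_{PQ'}N^b_{P'Q}\ne0$, so (6) is nonzero with conditional probability at least $p$. The quadruples are independent, so all of them fail with probability $e^{-\Omega(r)}$.

*(G4).* Write $\omega_1,\dots,\omega_{2r}$ for the rows. Fix $i$ and condition on the other rows. Choose $\Omega(\sqrt r)$ disjoint groups of $\lceil3\sqrt r\rceil$ columns. On each group, the forms $f(\omega)=\sum_{l<l'}f_{ll'}\omega(l)\omega(l')$ make up a space of dimension at least $3r$. Hence one of them vanishes on all the other rows and has largest coefficient $1$ in absolute value.

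The mixed difference of $f$ in the two variables of that coefficient is $\pm1$. So, whatever the other variables are, one of the four settings of these two gives $|f|\ge1/4$. Thus $|f(\omega_i)|\ge1/4$ with probability at least $p^2$, independently across groups. Some group succeeds except with probability $e^{-\Omega(\sqrt r)}$. For its form,
$$\frac{|\lambda_i|}4\le\Big|\sum_{i'}\lambda_{i'}f(\omega_{i'})\Big|=\Big|\sum_{l<l'}f_{ll'}\big(A^T\operatorname{diag}(\lambda)A\big)_{ll'}\Big|,$$
which gives (G4).

*(G5).* By (F2) and a union bound, there is a small constant $\gamma_0>0$ such that removing any $\lceil\gamma_0r\rceil$ rows leaves least singular value $\Omega(\sqrt r)$. This fails with probability $e^{-\Omega(r)}$.

Write $v=Ak=v_0+t\mathbf 1$, where $v_0=(A-\mathbb EA)k$. Let $T$ index the $\lceil\gamma_0r\rceil$ entries of $v$ of largest magnitude, and put $\rho=\|v_{T^c}\|_2$. Then $\|k\|_2=O(\rho/\sqrt r)$, so $\|v_0\|_2=O(\rho)$ by (F3). Also $\sqrt r\,|t|\le\rho+\|v_0\|_2$. Hence $\|v\|_2=O(\rho)$. Finally,
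$$\rho^2\le\|v_{T^c}\|_\infty\|v\|_1\le\|v\|_1^2/(\gamma_0r).\qquad\square$$

By (G1), any two rows of any blocks have a one in a common position. By induction, any two terminals of any copy of $F_g$ are therefore joined by a route. By (G2), $A^+=O^*(1)$ for each top block.

### A.2 Reduction to the top blocks

In this subsection the topology is good and $\eta\le1$.

**Lemma 2.** *If the input to Peel has error $O^*(\eta)$, then so does everything it computes, including the sums passed to the top blocks.*

*Proof.* All true quantities are $O^*(1)$. The $4\times4$ system in Step 1 has integer entries that are $O^*(1)$, and a nonzero determinant by (G3). Its inverse is thus $O^*(1)$ by Cramer's rule. The remaining divisions in Step 1 are by positive integers. All other inverses are covered by (G2).

Subtracting a column minimum at most doubles the error. Every $\sigma_a$ appears in some system of Step 3, since no column is zero. A product of two $O^*(1)$ quantities known within $O^*(\eta)$ is known within $O^*(\eta)$. The recursion has constant depth, so the claim follows. $\square$

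**Lemma 3.** *Every two-way link cost is a signed sum of at most six route costs.*

*Proof.* For a surviving upward path $\pi$ from a ToR, put $c(\pi)=w(\pi)+w(\bar\pi)$. If $\pi$ is nonempty, (G1) provides surviving upward paths $\pi'$ and $\pi''$ from ToRs to the same switch, such that the three last links are distinct. Going up one of the three paths and down another is a route, and
$$c(\pi)=w(\pi\bar\pi')+w(\pi''\bar\pi)-w(\pi''\bar\pi').$$
The two-way cost of an upward link $e$ is $c(\pi e)-c(\pi)$, where $\pi$ is a possibly empty path to its lower end. $\square$

The next lemma deals with the unobserved diagonal in (4).

**Lemma 4.** *Let $A$ be a top block.*

*(a) If $\Delta$ is diagonal and $\Pi\Delta\Pi=O^*(\eta)$, then $\Delta=O^*(\eta)$.*

*(b) If the off-diagonal part of $XA^T+AY^T$ is $O^*(\eta)$, then $K=-(A^+Y)^T$ satisfies $X=AK+O^*(\eta)$ and $Y=-AK^T+O^*(\eta)$.*

*Proof.* (a) Put $B=A_2A_1^{-1}$. Both $B$ and $B^{-1}$ are $O^*(1)$. Their entries are also at least $r^{-O(1)}$ in absolute value. To see this, let $v=A_1^{-1}e_i$, so that $\|v\|_2\ge1/r$. Replacing row $i$ of $A_1$ by row $l$ of $A_2$ gives a matrix that maps $v$ to $B_{li}e_i$. Now (G2) bounds $|B_{li}|$ from below. The argument for $B^{-1}$ is symmetric.

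Split $\Delta$ into diagonal blocks $\Delta_1,\Delta_2$. The matrix $[-B\;\;I]$ annihilates $A$, so it is unchanged by right multiplication by $\Pi$. Hence $B\Delta_1B^T+\Delta_2=O^*(\eta)$, and so
$$B\Delta_1+\Delta_2B^{-T}=O^*(\eta). \tag{7}$$
Entry $(l,i)$ of (7) relates the $i$-th diagonal entry of $\Delta_1$ to the $l$-th of $\Delta_2$. Both coefficients have magnitude between $r^{-O(1)}$ and $r^{O(1)}$. Let $\mu$ be the least magnitude of a diagonal entry of $\Delta$. Applying this relation at most twice shows that $\Delta=O^*(\mu+\eta)$.

If $\mu=0$ we are done. Otherwise, multiply (7) by $A_2^T\Delta_2^{-1}$ on the left and by $\Delta_1^{-1}A_1$ on the right. This gives
$$A^T\Delta^{-1}A=O^*(\eta/\mu^2).$$
By (G4), $1/\mu=O^*(\eta/\mu^2)$. Hence $\mu=O^*(\eta)$.

(b) Write $XA^T+AY^T=\Delta+O^*(\eta)$ with $\Delta$ diagonal. Multiplying by $\Pi$ on both sides kills the left side, so (a) gives $XA^T+AY^T=O^*(\eta)$. Right multiplication by $(A^+)^T$ gives the claim for $X$. Substituting it back and multiplying by $A^+$ on the left gives the claim for $Y$. $\square$

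### A.3 Rigidity of a top block

We first bound the probability that one fixed competitor satisfies the equation of one row.

**Lemma 5.** *For every integer $M\ge1$ there is $t=t(M,p)$ with the following property. Let $\omega$ have independent Bernoulli$(1-p)$ entries. Let $k$ have at least $4t$ entries of magnitude at least $\tau>0$, and let $L$ be any affine function. Then*
$$\Pr\big[\,|\langle\omega,k\rangle^2+L(\omega)|<\tau^2/2\,\big]\le1/M.$$

*Proof.* Among these entries choose $2t$ of the same sign, and split their indices into sets $T_1,T_2$ of size $t$. Generate $\omega$ on $T_i$ by ordering $T_i$ uniformly at random and setting the first $X_i$ coordinates to one. Here $X_1,X_2$ are independent Binomial$(t,1-p)$ variables.

Condition on the orderings and on all other coordinates. Write $f(X_1,X_2)$ for the value of the polynomial, and let $\rho=\Pr[|f|<\tau^2/2]$.

Take independent copies $X_1',X_2'$. Two applications of Cauchy–Schwarz show that, with probability at least $\rho^4$, all four terms of
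$$f(X_1,X_2)-f(X_1',X_2)-f(X_1,X_2')+f(X_1',X_2')$$
have magnitude below $\tau^2/2$. If $X_1\ne X_1'$ and $X_2\ne X_2'$, this expression equals $\pm2s_1s_2$, where $s_i$ is the sum of $k$ over a nonempty subset of $T_i$. Its magnitude is then at least $2\tau^2$, so the four terms cannot all be that small.

Thus $\rho^4\le2\Pr[X_1=X_1']$, which tends to zero as $t\to\infty$. $\square$

The next lemma passes from one competitor to all of them. What matters is the exponent $d-n$, which makes a small surplus of equations sufficient.

**Lemma 6.** *Let $n\ge d\ge2$ and $M\ge1$ be integers. Let $G_1,\dots,G_n$ be independent random subsets of $\mathbb R^d$. Each takes finitely many values, and each value is defined by two polynomial inequalities of degree at most $2$. If $\Pr[\theta\in G_i]\le1/M$ for all $\theta$ and $i$, then*
$$\Pr[G_1\cap\dots\cap G_n\ne\emptyset]\le2\cdot2000^nM^{d-n}.$$

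*Proof.* Form an $n\times M$ table of independent sets whose $i$-th row consists of copies of $G_i$. Select one cell uniformly from each row. The selected sets have the law of $(G_1,\dots,G_n)$.

Suppose that they have a common point, and choose one, $\theta$, as a function of the selected sets. The expected number of unselected cells containing $\theta$ is less than $n$. With conditional probability at least $1/2$, it is at most $2n$. So the probability in the lemma is at most $2\Pr[\mathcal E]$, where $\mathcal E$ is the event that some point lies in all selected cells and in at most $3n$ cells in total.

Now condition on the table instead. By (F4), the set of cells containing a point takes at most
$$(200nM/d)^d\le(200M)^de^n$$
values. Consider one such set, with $m_i$ cells in row $i$ and $\sum_im_i\le3n$. It contains all selected cells with probability $\prod_i(m_i/M)\le(3/M)^n$, by the AM–GM inequality. Therefore
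$$\Pr[\mathcal E]\le(200M)^de^n(3/M)^n\le2000^nM^{d-n}.\qquad\square$$

Now fix a real $2r\times r$ matrix $W$ and a column $j$. Let $A$ be a random top block, and put $U=A\circ W$ and $Z=Z_j$. Write $u$ for column $j$ of $U$, and $k_{-j}$ for a vector $k$ without its $j$-th entry. For $k,k'\in\mathbb R^r$, define
$$\Phi(k,k')=(Ak)^{\circ2}+2u\circ Ak-2Uk-Ak',$$
$$E=\{(k,k'):\ (Ak)_Z=0,\ \ (2Uk+Ak')_Z=0\}.$$

**Lemma 7.** *Except with probability $e^{-\Omega(r)}$, uniformly in $W$, the following holds. If $pr\le|Z|<r$ and $A_Z$ has full row rank, then*
$$\|\Phi(k,k')\|_\infty\ge\frac{\|k_{-j}\|_2^2}{2r^3}\qquad\text{for all }(k,k')\in E. \tag{8}$$

*Proof.* Choose an integer $M$ with $M^p\ge2\cdot2000^2$, and take $t$ from Lemma 5. Both are constants. Condition on column $j$, and assume $pr\le|Z|<r$.

*The rows in $Z$.* Except with probability $e^{-\Omega(r)}$, these rows have the following property. For every set $T$ of $4t$ columns other than $j$, and every $l\in T$, some row in $Z$ is one at $l$ and zero on the rest of $T$. Indeed, there are polynomially many pairs $(T,l)$, and each row has the required pattern with constant probability.

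Condition on rows with this property and with full row rank. Then $E$ is a fixed linear space. Its defining equations are block triangular, with $A_Z$ in both diagonal blocks, so its dimension is
$$d=2r-2|Z|\ge2.$$

*Competitors are spread out.* Fix $(k,k')\in E$ with $k_{-j}\ne0$. Let $T$ index the $4t$ entries of $k_{-j}$ of largest magnitude, and let $l$ index the largest. The row provided for $(T,l)$ is orthogonal to $k$ and is zero in column $j$. Hence
$$\frac{\|k_{-j}\|_2}{\sqrt r}\le|k_l|\le\sum_{l'\notin T\cup\{j\}}|k_{l'}|\le r\min_{l'\in T}|k_{l'}|.$$
So $k_{-j}$ has $4t$ entries of magnitude at least $\tau=\|k_{-j}\|_2\,r^{-3/2}$.

*The remaining rows.* There are $n=2r-|Z|$ of them, and they are independent. If row $i\notin Z$ is $\omega$, then $\omega(j)=1$ and
$$\Phi_i(k,k')=\langle\omega,k\rangle^2+\sum_l\omega(l)\big[2(W_{ij}-W_{il})k_l-k'_l\big].$$
Whatever $W$ is, this equals $\langle\omega_{-j},k_{-j}\rangle^2$ plus an affine function of $\omega_{-j}$. Define
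$$G_i=\Big\{(k,k')\in E:\ |\Phi_i(k,k')|<\frac{\|k_{-j}\|_2^2}{2r^3}\Big\}.$$
This set is given by two quadratic inequalities. By Lemma 5, it contains any fixed point of $E$ with probability at most $1/M$. (It never contains a point with $k_{-j}=0$.)

If (8) fails, the sets $G_i$ have a common point. We have $n\le2r$ and $n-d=|Z|\ge pr$. By Lemma 6, the probability of a common point is at most
$$2\cdot2000^{2r}M^{-pr}\le2^{1-r}.\qquad\square$$

### A.4 Proof of Theorem 1

Condition on the lower blocks. This fixes the matrix $W$ of effective upward costs of each top block, including the links that will be deleted, and leaves the top blocks random. By Lemmas 1 and 7 and a union bound, with probability at least $1-1/r$ the topology is good and (8) holds for every core. Assume both.

Fix a top block with true effective costs $U,D$, and let Fit return $U',D'$. By Lemma 2, the true costs have discrepancy $O^*(\eta)$, so the returned costs do too. Hence the expressions (4) for the two pairs agree off the diagonal within $O^*(\eta)$.

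**First moment.** Lemma 4(b) gives a matrix $K=O^*(1)$ with
$$U'-U=AK+O^*(\eta),\qquad D'-D=-AK^T+O^*(\eta). \tag{9}$$
It remains to show that $K$ is nearly diagonal.

**Second moment.** By (9),
$$U'D'^T-UD^T=(U'-U)D'^T+U(D'-D)^T=AKD'^T-UKA^T+O^*(\eta).$$
The difference of the second expressions in (4) is therefore $XA^T+AY^T+O^*(\eta)$, where
$$X=U'^{\circ2}-U^{\circ2}-2UK,\qquad Y=D'^{\circ2}-D^{\circ2}+2D'K^T.$$
Applying Lemma 4(b) again gives $X=AK'+O^*(\eta)$ for some $K'$. Substituting (9),
$$(AK)^{\circ2}+2U\circ AK-2UK-AK'=O^*(\eta). \tag{10}$$

**Applying rigidity.** Let $k,k'$ be the $j$-th columns of $K,K'$, and let $Z=Z_j$. Equation (10) says that $\Phi(k,k')=O^*(\eta)$. Since $U'-U$ vanishes at deleted links, (9) gives $(Ak)_Z=O^*(\eta)$.

Let $R$ be the right inverse of $A_Z$ from (G2), and set
$$\tilde k=k-R\,(Ak)_Z,\qquad \tilde k'=k'+R\,\Phi(\tilde k,k')_Z.$$
The first correction is $O^*(\eta)$. As $k=O^*(1)$, we get $\Phi(\tilde k,k')=O^*(\eta)$. So the second correction is also $O^*(\eta)$, and $\Phi(\tilde k,\tilde k')=O^*(\eta)$.

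We have $(A\tilde k)_Z=0$, and hence $\Phi(\tilde k,k')_Z=-(2U\tilde k+Ak')_Z$. It follows that $(\tilde k,\tilde k')\in E$. Now (8) gives $\tilde k_{-j}=O^*(\sqrt\eta)$. This holds for every $j$, so all off-diagonal entries of $K$ are $O^*(\sqrt\eta)$.

**Route costs.** For a route from $i$ to $i'$ through core $j$, we have $A_{ij}=A_{i'j}=1$. By (9), the error in its cost is
$$(U'-U)_{ij}+(D'-D)_{i'j}=K_{jj}-K_{jj}+O^*(\sqrt\eta)=O^*(\sqrt\eta).$$
Lemma 2 controls the parts of routes below the top blocks, and the routes that never reach a core. Lemma 3 then gives the two-way link costs. $\square$

### A.5 Proof of Theorem 2

Assume that the topology is good, an event that does not depend on $w$. Put $\gamma=1/(16\kappa^2)$.

By hypothesis, every terminal of a top block is joined to a ToR by a surviving downward path of $\nu$-healthy links. So every $\nu$-healthy top link has effective cost at most $h\nu$ in each direction. Each column $u$ of $U$ therefore has entries at most $h\nu$ outside a set $T$ with $|T|\le\gamma r$.

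The matrix $S=UA^T+AD^T$ satisfies $\Pi S\Pi=0$. By Lemma 2, using its true diagonal achieves objective value $O^*(\eta)$ in the completion step. The minimizer does at least as well, so Lemma 4(a) gives $\hat S=S+O^*(\eta)$.

Hence the column $y$ of $\hat S(A^+)^T$ corresponding to $u$ has the form $y=\tilde u+Ak_0$, with $\tilde u=u+O^*(\eta)$. Decode returns $\tilde u+v$, where $v$ is in the column space of $A$ and $\|\tilde u+v\|_1\le\|\tilde u\|_1$. Splitting this inequality over $T$ and its complement gives
$$\|v_{T^c}\|_1-\|v_T\|_1\le2\|\tilde u_{T^c}\|_1.$$
By (G5), $\|v_T\|_1\le\sqrt{\gamma r}\,\|v\|_2\le\|v\|_1/4$. Therefore
$$\|v\|_1\le4\|\tilde u_{T^c}\|_1\le8rh\nu+O^*(\eta).$$
Using (G5) once more,
$$\|v\|_\infty\le\|v\|_2\le8\kappa h\nu\sqrt r+O^*(\eta).$$
The same argument applies to $D$. Lemmas 2 and 3 complete the proof. $\square$

### A.6 Proof of Theorem 3

(a) Exchanging two cores of one top block fixes every ToR and permutes the routes between each pair. It moves the fault to a different link without changing the distribution of route costs for any pair.

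(b) Fix a top block $A$. Its expected number of zeros is $2pr^2$. Since $p<1/4$, with probability $1-o(1)$ it has fewer than $\binom r2$ zeros and full column rank.

Antisymmetric $r\times r$ matrices form a space of dimension $\binom r2$. So there is an antisymmetric $K\ne0$ for which $H=AK$ vanishes at every deleted link. Full column rank gives $H\ne0$. Scale $K$ so that an entry of $H$ of largest magnitude equals $1/2$. Let $w^\pm$ give link $(i,j)$ of this block the cost $1/2\pm H_{ij}$ in both directions, and give all other links the cost $1/2$.

Fix two ToRs. All routes between them have the same cost $c$ under $w^0$. Under $w^\pm$ their costs are $c\pm\delta(\pi)$, for some function $\delta$. Their routes through the chosen block, if any, share the parts below it, and enter and leave at fixed rows $i\ne i'$. Hence $\sum_\pi\delta(\pi)$ is either zero or
$$(HA^T+AH^T)_{ii'}=\big(A(K+K^T)A^T\big)_{ii'}=0.$$
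So $S_1=cS_0$ under all three assignments, and $S_2=c^2S_0+\sum_\pi\delta(\pi)^2$ under both $w^+$ and $w^-$. The link with $H_{ij}=1/2$ has two-way cost $2$ under $w^+$ and $0$ under $w^-$. $\square$
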